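# Risk-sensitive Bandits: A Short Regret Analysis of Mixture Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatlı et al. (2025a) proved regret bounds for three algorithms that maximize a distortion riskmetric over mixtures of bandit arms. This paper derives their four regret theorems from one short, self-contained argument. The observation behind it is that, at every horizon those theorems cover, the initial exploration already identifies the best discrete mixture with high probability. The algorithms then follow a constant target, and the regret is bounded by counting pulls. For the two upper-confidence-bound algorithms, the argument also improves the discrete regret from order $(\log T/T)^{q/2}$ to order $(K/T)^q$, where $T$ is the horizon, $K$ the number of arms, and $q$ the Hölder exponent of the riskmetric.

## 1 MOTIVATION & OVERVIEW

When a bandit policy is scored by a nonlinear functional of its reward distribution, a mixture of arms can beat every individual arm. Tatlı et al. (2025a), henceforth [TMPST], study this for *distortion riskmetrics* (DRs). For $h:[0,1]\to[0,1]$ with $h(0)=0$, the DR of a cumulative distribution function (CDF) $G$ on $\mathbb R_+$ is

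$$U_h(G)\triangleq\int_0^\infty h\big(1-G(x)\big)\,dx .$$

They design an explore-then-commit (ETC) algorithm and two upper-confidence-bound (UCB) algorithms. Their central result, and the one with the longest proof, is the UCB regret bound in their Theorem 3.

**Bandits with mixtures.** An extended version of [TMPST] adds an anytime algorithm (Tatlı et al., 2025b). Carrasco and Cholaquidis (2026) treat concave utilities with a different algorithm, based on mirror ascent. Forced exploration combined with tracking appears earlier in Antos et al. (2010), Garivier and Kaufmann (2016), and Erraqabi et al. (2017). We know of no earlier simplification of the analysis in [TMPST].

**Contributions.** We (i) give a short proof of the UCB theorem, with the algorithms unchanged; (ii) obtain the other three regret theorems from the same argument; and (iii) sharpen the bounds as shown in Table 1. No lemma of [TMPST] is used, and the required concentration inequality is proved here.

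**Key observations.** The UCB proof in [TMPST, Appendices F and G] establishes that the target mixture is correct only from a time $T_0(\varepsilon)$ onward. It therefore has to show that the arms over-sampled before that time eventually recover. It also splits the regret, by optimism, into CDF-estimation and sampling errors, separately for each algorithm.

Both steps can be dropped. The length of the forced exploration is proportional to the *horizon*. Hence $T\ge T_0(\varepsilon)$ makes the target correct in the very first adaptive round, and at that point no arm exceeds its final quota by more than one pull. There is nothing to recover from, and no estimation error enters the regret.

**Organization.** Sections 2 and 3 specify the model and the algorithms. Section 4 states the results, numbered as in [TMPST]. The appendices contain the proofs. The whole proof of the central theorem consists of Appendices A.1, A.2 and C.1.

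*Table 1: Comparison of guarantees. Discrete regret is regret relative to the best grid point.*

| | [TMPST] | This paper |
|---|---|---|
| ETC discrete regret | $(\mathcal LK+W^{-q})(3WN(\varepsilon)/T)^q$ | $\mathcal L(4WN(\varepsilon)/T)^q$ |
| UCB discrete regret | $O\big((\log T/(\varepsilon\rho T))^{q/2}\big)$ | $\mathcal L(2KW/T)^q$ |
| UCB horizons | $T>\max\{e^K,\frac2\varepsilon(T_0(\varepsilon)-1)\}$ | $T\ge\max\{K,T_0(\varepsilon)\}$ |
| UCB exponent of $\log T/T$, tuned $\varepsilon$ | $rq/(2\beta+2q)$ | $rq/(2\beta+q)$ |

## 2 DR-CENTRIC FRAMEWORK

**Bandit model.** There are $K\ge2$ arms with unknown CDFs $F_1,\dots,F_K$ on $\Omega\subseteq\mathbb R_+$. Each arm has its own i.i.d. reward sequence, and its $m$-th pull reveals the $m$-th term. Let $\tau_t(i)$ be the number of pulls of arm $i$ in the first $t$ rounds.

**Mixture-centric objective.** For $\alpha$ in the probability simplex $\Delta^{K-1}$, put $F_\alpha\triangleq\sum_i\alpha(i)F_i$ and $V(\alpha)\triangleq U_h(F_\alpha)$. Let $\alpha^\star$ maximize $V$. The regret of a policy $\pi$ is

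$$\mathfrak R^\pi(T)\triangleq V(\alpha^\star)-\mathbb E\,V(\tau_T/T).$$

**Assumptions.** The 1-Wasserstein distance is $\|G-G'\|_{\rm W}=\int|G(x)-G'(x)|\,dx$. Let $W$ be the least constant such that $\|F_\alpha-F_{\alpha'}\|_{\rm W}\le W\|\alpha-\alpha'\|_1$ for all $\alpha,\alpha'$. By the triangle inequality, $W$ is at most the largest arm mean. Fix $\mathcal L>0$, $q\in(0,1]$ and $r>0$.

- **(A1) Sub-Gaussian arms.** For each $i$ there is a $\mu_i$ such that $X\sim F_i$ satisfies $\mathbb P(|X-\mu_i|\ge x)\le2e^{-x^2/2}$ for all $x\ge0$.
- **(A2) Hölder continuity.** $|U_h(G)-U_h(F_\alpha)|\le\mathcal L\|G-F_\alpha\|_{\rm W}^q$ for all $\alpha$ and all distributions $G$ on $\Omega$ with finite mean.
- **(A3) Mixture Hölder continuity.** $V(\alpha^\star)-V(\alpha)\le\mathcal L\|F_{\alpha^\star}-F_\alpha\|_{\rm W}^r$ for all $\alpha$. Only Theorems 2 and 4 use this.

[TMPST, Appendix C] uses 1-sub-Gaussianity in the form (A1) with $\mu_i=0$, in which case $W\le\sqrt{2\pi}$. The moment-generating-function definition gives (A1) with $\mu_i$ equal to the mean.

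Their definition of Hölder continuity mentions only mixtures of the true arms. Their proofs apply it to empirical and optimistic distributions, that is, in the form (A2). This reading is necessary: under the narrower one their Theorem 3 is false (Appendix D). We do not need their additional assumption that $U_h\le B$ for a constant $B>0$.

## 3 DR-CENTRIC ALGORITHMS

We write $\pi={\rm E},{\rm U},{\rm C}$ for the algorithms RS-ETC-M, RS-UCB-M and CE-UCB-M of [TMPST]. Each begins by pulling every arm $n$ times in rotation, with $n$ specified below. Let $\widehat F_{i,m}$ be the empirical CDF of the first $m$ rewards of arm $i$, and define

$$b_T\triangleq16\big(\sqrt{2e\log T}+32\big),\qquad c_t(i)\triangleq\frac{b_T}{\sqrt{\tau_t(i)}},\qquad \widehat V_t(a)\triangleq U_h\Big(\sum_i a(i)\widehat F_{i,\tau_t(i)}\Big).$$

### 3.1 Discrete Mixture Coefficients

Set $\theta=0$ for ETC, and $\theta=\frac12$ for the UCB algorithms, which use interval midpoints. Mixtures are chosen from the grid

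$$\Delta_\varepsilon^{K-1}\triangleq\big\{a\in\Delta^{K-1}:\ a(i)\in\varepsilon(\mathbb N_0+\theta)\text{ for }i<K,\ \ a(K)\ge\theta\varepsilon\big\},$$

in which the last coordinate absorbs any remainder. Theorems 1 and 3 use only that the grid is finite and has all coordinates at least $\theta\varepsilon$. We take it to have at least two points, so that the gap below is defined. Let $a^\star$ maximize $V$ on the grid, and put

$$\Delta(\varepsilon)\triangleq V(\alpha^\star)-V(a^\star),\qquad \Delta_{\min}(\varepsilon)\triangleq\min_{a\ne a^\star}\{V(a^\star)-V(a)\},\qquad \delta\triangleq\Big(\frac{\Delta_{\min}(\varepsilon)}{2K\mathcal L}\Big)^{1/q}.$$

If $\Delta_{\min}(\varepsilon)=0$, the horizon thresholds of [TMPST] are infinite and their theorems assert nothing. We therefore assume $\delta>0$.

### 3.2 Risk-sensitive ETC for Mixtures

RS-ETC-M uses $n=\lceil N(\varepsilon)/K\rceil$, where

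$$N(\varepsilon)\triangleq\frac{256Ke}{\delta^2}\Big[\frac{32}{\sqrt e}+\log^{1/2}\big(2KT^2(\varepsilon^{1-K}+1)\big)\Big]^2\ \ge\ \frac{Kb_T^2}{\delta^2}.\tag{1}$$

At time $t=Kn$, it chooses a grid point $a$ maximizing the index $I_t^{\rm E}\triangleq\widehat V_t$. For $i=1,\dots,K-1$ in turn, it then raises the count of arm $i$ to $\max\{n,\lfloor Ta(i)\rfloor\}$, stopping if the horizon is reached. All remaining rounds go to arm $K$.

### 3.3 Risk-sensitive UCB for Mixtures

RS-UCB-M and CE-UCB-M use $n=\lceil\rho T\varepsilon/4\rceil$, with $\rho\in(0,1)$. Their indices are

$$I_t^{\rm U}(a)\triangleq\sup\Big\{U_h\Big(\sum_ia(i)\eta_i\Big):\ \|\eta_i-\widehat F_{i,\tau_t(i)}\|_{\rm W}\le c_t(i)\ \text{ for all }i\Big\},$$

$$I_t^{\rm C}(a)\triangleq\widehat V_t(a)+\mathcal L\sum_i\big(a(i)c_t(i)\big)^q,$$

where the $\eta_i$ range over distributions on $\Omega$. At each $t\ge Kn$, the algorithm chooses a grid point $a_t$ maximizing its index and pulls

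$$A_{t+1}\in\arg\max_i\,\{t\,a_t(i)-\tau_t(i)\}.\tag{2}$$

Our results hold for every tie-breaking rule.

## 4 REGRET ANALYSIS

Throughout, the constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $K$ or $T$.

**Theorem 1 (RS-ETC-M, $\varepsilon$-dependent).** *If $K\le N(\varepsilon)<T$, then, with $M(\varepsilon)\triangleq N(\varepsilon)/\log T$,*

$$\mathfrak R^{\rm E}(T)-\Delta(\varepsilon)\le\mathcal L\Big(\frac{4WN(\varepsilon)}T\Big)^q\le(\mathcal LK+W^{-q})\Big(3WM(\varepsilon)\frac{\log T}{T}\Big)^q.$$

The condition $N(\varepsilon)\ge K$ is automatic under the normalization $\mu_i=0$ of [TMPST]. Indeed, (A2) gives $\delta\le2W\le2\sqrt{2\pi}<b_T$, and (1) applies.

**Theorem 2 (RS-ETC-M, $\varepsilon$-independent).** *Suppose $\Delta_{\min}(\varepsilon)\ge c\,\varepsilon^\beta$ for constants $c,\beta>0$. Let $\gamma\triangleq\frac{2\beta}{2\beta+r}$ and $\varepsilon=\Theta\big((K^{2+2/q}T^{-\gamma}\log T)^{q/(2\beta)}\big)$. Under the conditions of Theorem 1,*

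$$\mathfrak R^{\rm E}(T)=O\Big(\Big[K^{c_{\rm E}}\frac{\log T}{T^\gamma}\Big]^{\frac{qr}{2\beta}}\Big),\qquad c_{\rm E}\triangleq2\Big(1+\frac{\beta+1}q\Big).$$

The gap hypothesis is the one under which [TMPST] prove this bound in their Appendix E. Their statement mentions only the limit $\beta=\lim_{\varepsilon\to0}\log\Delta_{\min}(\varepsilon)/\log\varepsilon$. From that limit alone, our computation gives the bound up to a factor $T^{o(1)}$ for fixed $K$.

For the UCB algorithms we use the thresholds of [TMPST]:

$$T_0(\varepsilon)\triangleq\min\Big\{t\in\mathbb N:\ \frac{b_s}{\sqrt{\rho s\varepsilon/4}}\le\delta\ \text{ for all }s\ge t\Big\},\qquad T(\varepsilon)\triangleq\frac2\varepsilon\big(T_0(\varepsilon)-1\big).$$

**Theorem 3 (RS/CE-UCB-M, $\varepsilon$-dependent).** *For $\pi\in\{{\rm U},{\rm C}\}$ and $T\ge\max\{K,T_0(\varepsilon)\}$,*

$$\mathfrak R^\pi(T)\le\Delta(\varepsilon)+\mathcal L\Big(\frac{2KW}{T}\Big)^q.\tag{3}$$

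*In particular, for all $T>\max\{e^K,T(\varepsilon)\}$ and any $B\ge0$,*

$$\mathfrak R^\pi(T)\le\Delta(\varepsilon)+\big[B+\mathcal L(W^q+1)\big]\Big[\frac{64}{\sqrt{\varepsilon\rho T}}\big(\sqrt{2e\log T}+32\big)\Big]^q.\tag{4}$$

**Proof sketch.** After exploration, every confidence radius is at most $\delta$. With probability at least $1-1/T$, this forces $a_t=a^\star$ in every remaining round. Rule (2) then pulls arm $i$ only while $\tau_t(i)\le Ta^\star(i)$, so no final count exceeds its quota by more than one. Hölder continuity turns this into (3).

**Choosing $\varepsilon$.** The weaker horizon requirement in (3) permits a finer grid. Define $\kappa\triangleq(2\beta/q+2)^{-1}$ and $\bar\kappa\triangleq(2\beta/q+1)^{-1}$.

**Theorem 4 (RS/CE-UCB-M, $\varepsilon$-independent).** *Let $\beta>0$, $r\le\beta+q/2$, $k\in\{\kappa,\bar\kappa\}$ and $\varepsilon=\Theta\big((K^{2/q}\log T/T)^k\big)$. If $T>e^K$ and $T\ge T_0(\varepsilon)$, then for $\pi\in\{{\rm U},{\rm C}\}$,*

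$$\mathfrak R^\pi(T)=O\Big(K^{r(1+2k/q)}\Big[\frac{\log T}T\Big]^{rk}\Big).$$

*If $\Delta_{\min}(\varepsilon)\ge c\,\varepsilon^\beta$, the requirement $T\ge T_0(\varepsilon)$ holds whenever $\varepsilon\ge C(K^{2/q}\log T/T)^{\bar\kappa}$, for a sufficiently large constant $C$.*

The case $k=\kappa$ gives Theorem 4 of [TMPST], whose power of $K$ is $\max\{r(1+2\kappa/q),1-\kappa\}$. The case $k=\bar\kappa$ improves the rate in $T$. For $q=r=\beta=1$, the exponent rises from $1/4$ to $1/3$.

**Relevance to the existing literature.** The individual tools are known.

- The bound on the expected Wasserstein distance is classical (see Bobkov and Ledoux, 2019), and the martingale argument in Lemma 1 is that of Kontorovich (2014, Theorem 1). Together they replace the inequality that [TMPST] import from Prashanth and Bhat (2022).
- Comparing estimation error with the gap is the standard ETC argument, and [TMPST] use it too.
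- The fact that rule (2) never pulls an over-sampled arm, and the zero-sum step that follows, appear in Garivier and Kaufmann (2016, Appendix B) and in [TMPST].

What we add is the observation that the gap comparison applies from the first adaptive round, and the resulting reduction of the analysis to counting.

## 5 CONCLUDING REMARKS

At the horizons covered by their guarantees, RS-UCB-M and CE-UCB-M behave, with high probability, like explore-then-commit algorithms. Our proof never uses optimism. It needs only that the confidence bonuses are small. It does not address shorter horizons, where the target can move and the bonuses may matter.

## A Auxiliary Lemmas

### A.1 Concentration

**Lemma 1.** *For every arm $i$, every $m\ge1$ and every $T\ge2$,*

$$\mathbb P\big(\|\widehat F_{i,m}-F_i\|_{\rm W}\ge b_T/\sqrt m\big)\le T^{-3}.$$

*Proof.* Let $Z\triangleq m\|\widehat F_{i,m}-F_i\|_{\rm W}$. Since $m\widehat F_{i,m}(x)$ is binomial, Cauchy–Schwarz and (A1) give

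$$\mathbb EZ\le\sqrt m\int\sqrt{F_i(x)(1-F_i(x))}\,dx\le\sqrt{2m}\int_{\mathbb R}e^{-y^2/4}\,dy<6\sqrt m.$$

Let $X,X'\sim F_i$ be independent, and let $g$ be 1-Lipschitz. For every real $\lambda$,

$$\begin{aligned}
\mathbb Ee^{\lambda(g(X)-\mathbb Eg(X))}&\le\mathbb E\cosh\big(\lambda(g(X)-g(X'))\big)\\
&\le\mathbb E\cosh\big(2\lambda(X-\mu_i)\big)\\
&\le1+\sum_{j\ge1}\frac{(2\lambda)^{2j}\,2^{j+1}j!}{(2j)!}\ \le\ e^{8\lambda^2},
\end{aligned}$$

where

- the first line uses Jensen's inequality and symmetry;
- the second uses $|g(X)-g(X')|\le|X-\mu_i|+|X'-\mu_i|$ and the convexity of $\cosh$;
- the third uses $\mathbb E(X-\mu_i)^{2j}\le2^{j+1}j!$, obtained by integrating (A1), and then $(2j)!\ge2^j(j!)^2$.

Moving one sample by $d$ changes $Z$ by at most $|d|$. So, given the earlier samples, each of the $m$ increments of the Doob martingale of $Z$ has the form $g(X)-\mathbb Eg(X)$ with $g$ 1-Lipschitz. Hence $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{8m\lambda^2}$. Markov's inequality with $\lambda=y/(16\sqrt m)$ yields

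$$\mathbb P\big(Z\ge(6+y)\sqrt m\big)\le e^{-y^2/32}.$$

For $y=16\sqrt{2e\log T}$ we have $6+y\le b_T$ and $e^{-y^2/32}=T^{-16e}\le T^{-3}$. ∎

### A.2 The Target Is Constant

**Lemma 2.** *Suppose $T\ge K$ and $b_T/\sqrt n\le\delta$. For each $\pi\in\{{\rm E},{\rm U},{\rm C}\}$, on an event $\mathcal E$ of probability at least $1-1/T$, the point $a^\star$ is the only grid maximizer of $I_t^\pi$ for all $Kn\le t\le T$.*

*Proof.* Let $\mathcal E$ be the event that $\|\widehat F_{i,m}-F_i\|_{\rm W}<\delta$ for all $i$ and all $n\le m\le T$. By Lemma 1 and a union bound, it fails with probability at most $KT\cdot T^{-3}\le1/T$.

Put $u\triangleq\mathcal L\delta^q$, so that $\Delta_{\min}(\varepsilon)=2Ku$. On $\mathcal E$, for $t\ge Kn$, we have $c_t(i)\le\delta$ for all $i$. The triangle inequality and (A2) also give $|\widehat V_t(a)-V(a)|<u$ for all $a$. It follows that

$$V(a)-u<I_t^\pi(a)\le V(a)+(K+1)u,$$

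where

- the lower bound holds because every index is at least $\widehat V_t(a)$;
- the upper bound for E and C holds because these indices exceed $\widehat V_t(a)$ by at most $Ku$;
- the upper bound for U holds because every admissible $\eta_i$ is within $2\delta$ of $F_i$, so that $I_t^{\rm U}(a)\le V(a)+2^qu$.

Since $K\ge2$, every grid point $a\ne a^\star$ satisfies

$$I_t^\pi(a)\le V(a^\star)-2Ku+(K+1)u\le V(a^\star)-u<I_t^\pi(a^\star).\qquad∎$$

**From counts to regret.** Let $x\triangleq\tau_T-Ta^\star$. Its coordinates sum to zero, so $\|x\|_1$ is twice the sum of at most $K-1$ positive coordinates. Thus

$$\|x\|_1\le2(K-1)\max_i x(i).\tag{5}$$

Suppose $\|x\|_1\le D$ on $\mathcal E$. Since $\|x\|_1\le2T$ always, we get $\mathbb E\|x\|_1\le D+2$. By (A2), the definition of $W$, and Jensen's inequality,

$$\mathfrak R^\pi(T)-\Delta(\varepsilon)\le\mathcal L\,\mathbb E\Big[\Big(\frac{W\|x\|_1}T\Big)^q\Big]\le\mathcal L\Big(\frac{W(D+2)}T\Big)^q.\tag{6}$$

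### A.3 Discretization Error

**Lemma 3.** $\Delta(\varepsilon)\le\mathcal L(3KW\varepsilon)^r$.

*Proof.* The grid is nonempty, so $K\theta\varepsilon\le1$. The mixture $(1-K\theta\varepsilon)\alpha^\star+\theta\varepsilon\mathbf 1$ has all coordinates at least $\theta\varepsilon$, and is within $\ell_1$-distance $K\varepsilon$ of $\alpha^\star$. Round its first $K-1$ coordinates down to $\varepsilon(\mathbb N_0+\theta)$ and give the removed mass to coordinate $K$. This moves it by at most $2K\varepsilon$ and produces a grid point. Apply (A3) to that point. ∎

## B The RS-ETC-M Algorithm

### B.1 Proof of Theorem 1

By (1), Lemma 2 applies. We claim that $\|x\|_1\le2(K-1)n$ on $\mathcal E$.

- If arm $K$ is not pulled after exploration, then $\tau_T(i)\le\max\{n,Ta^\star(i)\}$ for every $i$. Hence $x(i)\le n$, and (5) gives the claim.
- Otherwise, every arm $i<K$ has reached the count $\max\{n,\lfloor Ta^\star(i)\rfloor\}$, so $|x(i)|\le n$. The claim follows from $x(K)=-\sum_{i<K}x(i)$.

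Now use (6), noting that $2(K-1)n+2\le2Kn\le2(N(\varepsilon)+K)\le4N(\varepsilon)$. The second inequality of the theorem follows from $(4/3)^q\le K$. ∎

### B.2 Proof of Theorem 2

For the stated $\varepsilon$, the squared bracket in (1) is $O(K\log T)$. The gap hypothesis gives $\delta^{-2}=O(K^{2/q}\varepsilon^{-2\beta/q})$. Therefore

$$N(\varepsilon)=O\big(K^{2+2/q}\varepsilon^{-2\beta/q}\log T\big)=O(T^\gamma).$$

By Theorem 1 and Lemma 3, the regret is $O\big((K\varepsilon)^r+T^{-(1-\gamma)q}\big)$. Substituting $\varepsilon$ shows that the first term has the claimed order. The second has no larger order, because $1-\gamma=\gamma r/(2\beta)$. ∎

## C The RS-UCB-M and CE-UCB-M Algorithms

### C.1 Proof of Theorem 3

Since $T\ge T_0(\varepsilon)$ and $n\ge\rho T\varepsilon/4$, we have $b_T/\sqrt n\le\delta$. By Lemma 2, on $\mathcal E$ the target is $a_t=a^\star$ in every round after exploration.

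The numbers $ta^\star(i)-\tau_t(i)$ sum to zero, so the largest is nonnegative. Rule (2) therefore pulls arm $i$ only when $\tau_t(i)\le ta^\star(i)\le Ta^\star(i)$. Consequently, on $\mathcal E$,

$$\tau_T(i)\le\max\{n,\ Ta^\star(i)+1\}=Ta^\star(i)+1,$$

where the equality uses $n\le\rho T\varepsilon/4+1$ and $a^\star(i)\ge\varepsilon/2$. By (5), we may take $D=2(K-1)$ in (6). This proves (3).

For (4), note that $\varepsilon\le2/K\le1$ because the grid is nonempty. Hence $T>T(\varepsilon)$ implies $T\ge T_0(\varepsilon)$. Also, $T>e^K$ implies $K<\log T<\sqrt T$. So (3) applies, and $2K/T\le2/\sqrt T\le2/\sqrt{\varepsilon\rho T}$ gives (4). ∎

### C.2 Proof of Theorem 4

By (3) and Lemma 3, the regret is $O\big((K\varepsilon)^r+(K/T)^q\big)$. The first term has the claimed order. For the second, $K<\sqrt T$ and $rk\le(\beta+q/2)\bar\kappa=q/2$ give

$$(K/T)^q\le T^{-q/2}\le(\log T/T)^{rk}.$$

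For the last assertion, $b_s/\sqrt s$ decreases for $s\ge3$. Hence $T\ge T_0(\varepsilon)$ as soon as $4b_T^2\le\rho T\varepsilon\delta^2$. This holds for large $C$, because $b_T^2=O(\log T)$ and

$$T\varepsilon\delta^2\ge\Big(\frac{c}{2K\mathcal L}\Big)^{2/q}T\varepsilon^{1/\bar\kappa}\ge\Big(\frac{c}{2\mathcal L}\Big)^{2/q}C^{1/\bar\kappa}\log T.\qquad∎$$

## D Two Examples Concerning the Hypotheses

These examples play no part in the proofs. They show that two broader readings of Theorem 3 of [TMPST] are false. Both use CE-UCB-M with $K=2$ and $q=1$.

**Continuity on the true mixtures alone is insufficient.** Let the arms be uniform on $[0,\frac12]$ and on $[0,1]$. Let $h(v)=v$ for irrational $v$, and $h(v)=0$ otherwise. On true mixtures, $U_h$ equals the mean and is 1-Lipschitz. For $\varepsilon=\frac12$ the grid is $\{(\frac14,\frac34),(\frac34,\frac14)\}$, and $\Delta_{\min}(\varepsilon)=\frac18$.

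Empirical mixtures take only rational values, so $\widehat V_t=0$ on the grid. The index thus selects the grid point favoring the less-sampled arm, and (2) pulls that arm. The two counts never differ by more than one, and

$$\mathfrak R^{\rm C}(T)-\Delta(\varepsilon)\to\tfrac7{16}-\tfrac38=\tfrac1{16},$$

whereas (4) would force this limit to be at most zero.

**The gap cannot be replaced by the least positive gap.** Let the arms be point masses at $0$ and $1$. Take $h(v)=\min\{2v,|v-\frac12|\}$, which satisfies (A2) with $\mathcal L=2$, and take $\varepsilon=\frac13$. The grid points have $a(2)=\frac16,\frac12,\frac56$, where $\widehat V_t=V$ takes the values $\frac13,0,\frac13$. The index again selects the endpoint favoring the less-sampled arm. The counts stay balanced, and $\mathfrak R^{\rm C}(T)-\Delta(\varepsilon)\to\frac13$.
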